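# Controllability Without a Grid: Sample Complexity Thresholds at Slack 3 and 5 in the ∞-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Users often ask a generative model to control several attributes of its output at once. How does the cost of finding the controllable targets grow with the number $d$ of attributes? We answer this question for the dialogue framework of Cheng et al. (2026), with tolerance in the $\infty$-norm and no fixed grid.

The estimate must contain every target that a $1-\alpha$ fraction of initial states hit within $\gamma$ with probability at least $p$. It may contain only targets that a $1-2\alpha$ fraction hit within $c\gamma$ with probability at least $p/2$. For $\alpha\le1/8$, $p\le1/2$ and failure probability $\delta\le1/4$, the optimal worst-case number of rollouts is

$$
\frac{d}{\alpha p}\quad(1\le c<3),\qquad \frac{\log d}{p}+\frac1{\alpha p}\quad(3\le c<5),\qquad \frac1{\alpha p}\quad(c\ge5),
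$$

up to a factor $O(\log^3(1/\alpha p\delta))$ that does not depend on $d$. The lower bounds hold for all adaptive estimators.

## 1 Introduction

A request to a generative model may specify formality, length and sentiment together. Before designing a controller, one would like to know which combinations the model can deliver from most initial prompts. Cheng et al. (2026) formalize this as the estimation of a *controllable set*. They divide the attribute space into $N$ cells and give Monte Carlo guarantees for the cells of probability at least $p$. Their sample sizes grow with $N$, and they leave scaling to high dimension as an open problem.

On a fixed partition, $N$ is easy to remove, since at most $1/p$ cells have probability at least $p$. The difficulty is that in high dimension there may be no such cell, even when the model is almost deterministic (Example 1). A useful guarantee should cover every target that is often hit to within the tolerance, wherever it lies relative to the grid.

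We determine the cost of this guarantee. It depends on the **slack** $c$, the factor by which the certified tolerance may exceed the requested one. Our results concern the $\infty$-norm, with the parameter ranges and factor-two gaps stated in the abstract.

- **Two exact thresholds.** For fixed $\alpha,p,\delta$, the optimal number of rollouts is $\Theta(d)$ for $1\le c<3$, $\Theta(\log d)$ for $3\le c<5$, and $\Theta(1)$ for $c\ge5$. The dependence on $\alpha$ and $p$ is tight up to logarithms (Theorem 2).
- **An exponential saving at slack 3.** An estimator built from coordinatewise medians reduces the dependence on dimension from $d$ to $\log d$. This cost is added to $1/\alpha$, whereas below slack 3 it must multiply $1/\alpha$.
- **A separation from reachability.** For one initial state, if reported targets need only lie within $c\gamma$ of a reachable point, slack 3 already removes the dimension (Theorem 1). For controllability, a construction from symmetric matrices shows that no slack below 5 does.

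## 2 Related Work

**Sampling-based reachability.** Devonport and Arcak (2020) give PAC bounds for bounding boxes of reachable sets. Cheng et al. (2026) treat quantized outputs and add a second level of sampling, over initial states. They prove no lower bounds. Liu et al. (2026a,b) prove minimax lower bounds, exponential in dimension, for recovering the whole reachable set of a flow in Hausdorff distance. There, small neighborhoods have exponentially small probability. We keep the probability threshold $p$ as a parameter and find the dependence on dimension that remains.

**Two-level sampling.** Lee and Valiant (2021) determine the adaptive cost of estimating the fraction of positively biased coins in a population. This is analogous to deciding one target, and our baseline $1/(\alpha p)$ is a bound of the same kind.

**Balls with a margin.** The closest geometric result is due to Ashlagi et al. (2026). They consider classifiers that are positive within distance $r$ of a center and negative beyond distance $R$. These are learnable in every metric space when $R>3r$, and need not be when $R<3r$. Our threshold at 3 has the same source, and our hard instances for $c<3$ adapt their equidistant example. Alon et al. (2026) study nets that meet every heavy set after enlargement, including nets for Hamming balls.

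Our task allows mass inside the margin and requires a correct decision at every center simultaneously. To our knowledge, the resulting threshold at 5 and the logarithmic regime between 3 and 5 are new, even for a single distribution (Corollary 3).

**Techniques.** Our packing argument is the familiar factor-3 argument for bottleneck clustering (Hochbaum and Shmoys, 1986). The use of minimax and majority votes follows boosting (Freund, 1995) and dense model theorems (Reingold et al., 2008). The lower bound below slack 5 combines the Fréchet embedding with the symmetric-matrix idea from Blom's (1984) key distribution scheme.

## 3 Problem Formulation

### 3.1 Dialogue processes and rollouts

**System.** Fix a dialogue process, a horizon, an input distribution and a readout map into $\mathbb R^d$. Initial states have law $p_0$. A *rollout* from state $x$ returns an independent draw from the law $P_x$ of the final measurement. We call $(p_0,(P_x)_x)$ a *system*. Its *pooled law* is $\bar P=\int P_x\,p_0(dx)$.

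Every system with finite supports arises from a one-turn process: the model ignores its input and emits a string naming a draw from $P_x$.

**Estimator.** An estimator draws states from $p_0$, requests rollouts from them adaptively, and returns a subset of $\mathbb R^d$. Its cost is the maximum number of rollouts it uses. Our lower bounds hold even if it knows $p_0$ and may start from any state.

### 3.2 Reachability and controllability without a grid

Write $B(y,\rho)=\{z:\|z-y\|_\infty\le\rho\}$.

**Example 1 (A grid can lose every target).** Divide $[0,1]^d$ into cells of side $\gamma$. Let the output be uniform on the $2^d$ vertices of a tiny cube centered at an interior grid point $y$. Every rollout lands within $\gamma$ of $y$, but no cell has probability above $2^{-d}$. At the value $p=0.05$ used by Cheng et al., their $p$-approximate reachable set is empty once $d\ge5$.

We therefore measure probability around the target itself. For a closed set $K$ and $q>0$, let

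$$
\operatorname{miss}_q(K)=p_0\{x:P_x(K)<q\},\qquad \operatorname{miss}_0(K)=p_0\{x:K\cap\operatorname{supp}P_x=\emptyset\}.
$$

**Definition 1 (Grid-free controllable set).** Let $\mathcal C(\rho,q,\beta)=\{y\in\mathbb R^d:\operatorname{miss}_q(B(y,\rho))\le\beta\}$.

**Definition 2 (Accuracy with slack $c$).** For $c\ge1$, a set $\hat{\mathcal C}$ is *$c$-accurate* if

$$
\mathcal C(\gamma,p,\alpha)\subseteq\hat{\mathcal C}\subseteq\mathcal C(c\gamma,p/2,2\alpha).
$$

It is *weakly $c$-accurate* if this holds with the larger set $\mathcal C(c\gamma,0,2\alpha)$ on the right.

Throughout, $d\ge1$, $\gamma>0$, $\alpha\in(0,1/8]$, $p\in(0,1/2]$ and $\delta\in(0,1/4]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Monte Carlo Reachability with Slack

Suppose there is one initial state, with output law $P$. Weak accuracy then asks for a set that contains every $y$ with $P(B(y,\gamma))\ge p$ and lies within $c\gamma$ of $\operatorname{supp}P$. This is the grid-free form of the reachability guarantee of Cheng et al.

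> **Theorem 1 (Sample complexity, grid-free reachability).** For systems with one initial state, the least number of rollouts giving weak $c$-accuracy with probability at least $1-\delta$ is, up to a factor $O(\log(1/p\delta))$,
>
> $$d/p\quad\text{if }1\le c<3,\qquad\qquad 1/p\quad\text{if }c\ge3.$$
>
> Proof in App. B.

Both rates are attained by a union of cubes around the samples, of radius $\gamma$ and $3\gamma$ respectively. The reachability estimator of Cheng et al. is thus nearly optimal once its radius is chosen appropriately.

## 5 Monte Carlo Controllability with Slack

A nearby sample certifies that a target is reachable. Controllability also concerns initial states that were never sampled, and this creates a second threshold.

> **Theorem 2 (Sample complexity, grid-free controllability).** Let $\Lambda=\log(1/\alpha p\delta)$ and
>
> $$
> n_c=\begin{cases} d/(\alpha p), & 1\le c<3,\\ (\log d)/p+1/(\alpha p), & 3\le c<5,\\ 1/(\alpha p), & c\ge5.\end{cases}
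> $$
>
> **(i)** There is an estimator using $O(\Lambda^3n_c)$ rollouts that is $c$-accurate with probability at least $1-\delta$ on every system.
>
> **(ii)** Every estimator that is weakly $c$-accurate with probability at least $3/4$ on every system uses $\Omega(n_c)$ rollouts.
>
> Proof in Apps. C and D.

The hard systems have finitely many states and outputs. Their outputs and witnessing targets lie in a cube of side $\max(9,c+2)\gamma$. For $c<5$ and $\gamma=0.1$, they therefore fit in $[0,1]^d$.

To see where the thresholds come from, set $\gamma=1$. In high dimension a heavy cube $B(y,1)$ may contain no sample, and the nearest sample $z$ may be at distance 3 from $y$. We can verify that most states reach $B(z,2)$, but this certifies only distance 5 from $y$.

This loss cannot be avoided with few samples. We construct pairs of systems that agree on all observed rollouts, while the unobserved outputs of interest are at distance at most 1 from $y$ in one system and at least 5 in the other. Sustaining the ambiguity for $s$ informative rollouts takes $2^{\Theta(s)}$ coordinates, which explains the $\log d$.

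The same thresholds govern a basic question about a single distribution.

> **Corollary 3 (Heavy cubes).** Given i.i.d. samples from an arbitrary $P$ on $\mathbb R^d$, consider finding, with probability at least $1-\delta$, a set between $\{y:P(B(y,\gamma))\ge p\}$ and $\{y:P(B(y,c\gamma))\ge p/2\}$. Up to a factor $O(\log^3(1/p\delta))$, the optimal sample size is $d/p$ for $1\le c<3$, $\log(2d)/p$ for $3\le c<5$, and $1/p$ for $c\ge5$.
>
> Proof in App. D.3.

### 5.1 Sampling algorithms for controllable sets

From now on we rescale so that $\gamma=1$, and we set $\eta=\alpha p/100$.

Our estimators take a vote over initial states where Cheng et al. take an intersection. An intersection does not give the left inclusion in Definition 2: a target far from the outputs of an $\alpha$ fraction of states survives $k$ intersections with probability at most $(1-\alpha)^k$.

**Algorithm 1 (Grid-free controllability estimation).**

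1. **Pilot.** Draw a sample $S$ of size $n_0$ from $\bar P$, using one rollout from each of $n_0$ fresh states.
2. **Propose.** Form a finite family $\mathcal K$ of candidate sets, as in the table.
3. **Screen.** Draw $k$ fresh states and $m$ rollouts from each. A state *flags* $K\in\mathcal K$ if fewer than $0.75pm$ of its rollouts lie in $K$. *Accept* $K$ if at most $1.5\alpha k$ states flag it.
4. **Report.** Return all targets $y$ satisfying the rule in the table.

| Slack | Candidates | Report $y$ if |
|---|---|---|
| 1 | bounding boxes of nonempty sets $S\cap B(z,1)$, $z\in\mathbb R^d$ | $B(y,1)$ contains an accepted candidate |
| 3 | cubes $B(b,2)$, where $b$ is the coordinatewise median of a tuple in $S^r$ | condition (1) holds |
| 5 | cubes $B(z,2)$, $z\in S$ | $B(y,5)$ contains an accepted candidate |

The condition at slack 3 is that some probability distribution $\pi$ on the centers of accepted cubes satisfies

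$$
\pi\{b:|b_j-y_j|>1\}\le\eta\qquad\text{for every }j\in[d].\tag{1}
$$

No single center has to be close to $y$ in all coordinates. This allows the tuple length $r$ to be independent of $d$, and it is the reason the two costs add. App. C specifies $n_0,k,m$ and $r$.

## 6 Limitations and Conclusion

**Limitations.** The bounds are worst-case, and we have not optimized the powers of $\Lambda$. The factor $1/p$ is unavoidable, so targets of exponentially small probability remain expensive. The slack-5 estimator runs in polynomial time, but at slack 3 membership is a linear program with up to $n_0^r$ variables, and at slack 1 there can be exponentially many candidates. The thresholds are proved for the $\infty$-norm, although the slack-5 upper bound uses only the triangle inequality.

**Conclusion.** For a fixed probability threshold, the effect of dimension on controllability analysis is decided by the slack. Certifying less than three times the requested tolerance costs linearly in the number of attributes. At three times the dependence becomes logarithmic, and at five times it disappears. Neither constant can be lowered.

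# Appendix

App. A collects tools, and App. B proves Theorem 1. App. C proves the upper bounds of Theorem 2. App. D proves its lower bounds and Corollary 3. We keep $\gamma=1$, write $e_j$ for the standard basis vectors, and write $[\![z]\!]$ for the point mass at $z$.

## A Tools

Besides Chernoff bounds and the minimax theorem for finite games, we use three standard facts. Let $Q$ be a probability measure, let $\mathcal F$ be a class of VC dimension $v\ge1$, and let $\varepsilon\le1/2$.

- **Nets** (Blumer et al., 1989). With probability at least $1-\delta$, an i.i.d. sample of size $O((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ meets every member of $\mathcal F$ of mass at least $\varepsilon$.
- **Approximations** (Vapnik and Chervonenkis, 1971). There is a multiset of size $(v/\varepsilon)^{O(1)}$ whose empirical measure is within $\varepsilon$ of $Q$ on every member of $\mathcal F$.
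- **Traces** (Sauer, 1972). The class has at most $(en/v)^v$ traces on $n\ge v$ points.

A *box* is a product of closed intervals, possibly unbounded or empty. Boxes have VC dimension $2d$. The class $\mathcal D$ of set differences of two boxes contains all boxes, and has VC dimension $O(d)$ by the trace bound. We apply the three facts only to these classes.

**Lemma 4 (Packing).** Suppose $Q(B(y,1))\ge q$ for all $y$ in a set $H$. Draw at least $q^{-1}\log(1/q\delta)$ points from $Q$. With probability at least $1-\delta$, for every $y\in H$ there are a sample point $z$ and a point $y'\in H$ with $z\in B(y',1)\cap B(y,3)$.

*Proof.* Choose a maximal disjoint family of cubes $B(y',1)$ with $y'\in H$. It has at most $1/q$ members, and each is missed with probability at most $q\delta$. So all are hit with probability at least $1-\delta$. By maximality, each $B(y,1)$ with $y\in H$ meets a member, and that member lies inside $B(y,3)$. ∎

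For the lower bounds, consider systems indexed by a finite set $\Theta$, all with the same $p_0$. Generate each rollout from an independent seed, and let $\omega$ collect these seeds and all other randomness of the estimator. Take $\theta\in\Theta$ uniform and independent of $\omega$. The run is a function of $(\theta,\omega)$.

**Lemma 5 (Pairing).** Fix either notion of accuracy. Suppose that for each $\omega$ there is an involution $\theta\mapsto\theta'$ that leaves the run unchanged. Let $F$ be an event invariant under it, on which no set is accurate for both $\theta$ and $\theta'$. If the estimator succeeds with probability at least $3/4$ for every $\theta$, then $\mathbb P(F^c)\ge1/2$.

*Proof.* The estimator returns the same set at $(\theta,\omega)$ and $(\theta',\omega)$. On $F$ it therefore fails for at least one of them. The involution preserves the joint law, so $1/4\ge\mathbb P(\text{failure})\ge\mathbb P(F)/2$. ∎

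## B Reachability: Theorem 1

**Upper bounds.** Sample points $z_i$ lie in $\operatorname{supp}P$ almost surely. If they form a $p$-net for boxes, then $\bigcup_iB(z_i,1)$ is weakly 1-accurate. This takes $O(d\log(1/p\delta)/p)$ samples. By Lemma 4 with $q=p$, the set $\bigcup_iB(z_i,3)$ is weakly 3-accurate after $O(\log(1/p\delta)/p)$ samples. Accuracy at one slack implies accuracy at every larger slack.

**Lower bound for $c<3$.** For $\xi\in\{\pm1\}^d$, let

$$
P^\xi=(1-2p)[\![4e_1]\!]+\frac{2p}{d}\sum_{j=1}^d[\![2\xi_je_j]\!].
$$

The seed selects the summand. Obtain $\xi'$ by flipping each sign $\xi_j$ whose atom was not observed. This is an involution that preserves the run.

Let $F$ be the event that at most $d/2$ of these atoms were observed, and put $y=-\xi'$. Each unobserved atom $2\xi_je_j$ lies in $B(y,1)$, so $P^\xi(B(y,1))\ge p$ on $F$. Every atom of $P^{\xi'}$ is at distance at least $3>c$ from $y$. Thus $y$ must be reported for $\xi$ and omitted for $\xi'$.

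With $n$ rollouts, Markov's inequality gives $\mathbb P(F^c)\le4pn/d$. Lemma 5 yields $n\ge d/(8p)$.

**Lower bound for every $c$.** Take $P=p[\![z]\!]+(1-p)[\![(c+2)e_1]\!]$ with $z\in\{e_1,(c+1)e_1\}$. The target $0$ must be reported for the first value of $z$ and omitted for the second. Swap the two values whenever $z$ is unobserved. Lemma 5 gives $pn\ge1/2$. ∎

## C Controllability: Theorem 2(i)

Write $\mathcal C^-=\mathcal C(1,p,\alpha)$ and $\mathcal C^+_c=\mathcal C(c,p/2,2\alpha)$. It suffices to treat $c=1,3,5$. Every $y\in\mathcal C^-$ satisfies

$$
\bar P(B(y,1))\ge(1-\alpha)p\ge p/2.\tag{2}
$$

In each case we allow failure probability $\delta/2$ for the pilot and $\delta/2$ for screening.

### C.1 Screening

**Lemma 6.** Fix a finite family $\mathcal K$ of closed sets. For a sufficiently large absolute constant $C$, take

$$
m=\lceil C\log(1/\alpha)/p\rceil,\qquad k=\lceil C\log(2|\mathcal K|/\delta)/\alpha\rceil.
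$$

With probability at least $1-\delta/2$, the following hold for all $K\in\mathcal K$ and $y\in\mathbb R^d$.

- **(a)** If $y\in\mathcal C^-$ and $\bar P(B(y,1)\setminus K)\le\eta$, then $K$ is accepted.
- **(b)** If $K$ is accepted and $\bar P(K\setminus B(y,c))\le\eta$, then $y\in\mathcal C^+_c$.

*Proof.* By Chernoff bounds, a state with $P_x(K)\ge0.9p$ flags $K$ with probability at most $\alpha/10$. A state with $P_x(K)<0.6p$ flags it with probability at least $1-\alpha/10$.

A random state therefore flags $K$ with probability at most $1.2\alpha$ if $\operatorname{miss}_{0.9p}(K)\le1.1\alpha$. It does so with probability at least $1.8\alpha$ if $\operatorname{miss}_{0.6p}(K)>1.9\alpha$. Apply a Chernoff bound over the $k$ states and a union bound over $\mathcal K$. With probability at least $1-\delta/2$, all candidates of the first kind are accepted and all of the second kind are rejected.

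If $P_x(K_1)\ge q$ and $P_x(K_2)<q-p/10$, then $P_x(K_1\setminus K_2)>p/10$. So for $q>p/10$, Markov's inequality gives

$$
\operatorname{miss}_{q-p/10}(K_2)\le\operatorname{miss}_q(K_1)+\frac{10}{p}\bar P(K_1\setminus K_2).
$$

Note that $10\eta/p=\alpha/10$. For (a), take $(K_1,K_2,q)=(B(y,1),K,p)$ to get $\operatorname{miss}_{0.9p}(K)\le1.1\alpha$. For (b), take $(K,B(y,c),0.6p)$ to get $\operatorname{miss}_{p/2}(B(y,c))\le2\alpha$. ∎

We apply the lemma conditionally on the pilot. Screening costs

$$
km=O\!\left(\frac{\Lambda\,(\Lambda+\log|\mathcal K|)}{\alpha p}\right).\tag{3}
$$

### C.2 Slack 1

Choose $n_0=O(d\Lambda/\eta)$, with $n_0\ge2d$, so that $S$ is an $\eta$-net for $\mathcal D$ under $\bar P$ with probability at least $1-\delta/2$.

For $y\in\mathcal C^-$, the set $S\cap B(y,1)$ is nonempty by (2). Let $K\subseteq B(y,1)$ be its bounding box. The set $B(y,1)\setminus K$ contains no pilot point, so its mass is below $\eta$. By Lemma 6(a), $K$ is accepted and $y$ is reported. Conversely, every reported target lies in $\mathcal C_1^+$ by Lemma 6(b).

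The trace bound gives $\log|\mathcal K|\le2d\log(en_0/2d)=O(d\Lambda)$. By (3), the total cost is $O(\Lambda^2d/(\alpha p))$.

### C.3 Slack 5

Apply Lemma 4 with $Q=\bar P$, $H=\mathcal C^-$, $q=p/2$ and failure probability $\delta/2$. This takes $n_0=O(\Lambda/p)$.

For $y\in\mathcal C^-$, the lemma supplies $y'\in\mathcal C^-$ and $z\in S\cap B(y',1)\cap B(y,3)$. Hence

$$
B(y',1)\subseteq B(z,2)\subseteq B(y,5).
$$

By Lemma 6(a) applied to $y'$, the middle cube is accepted, so $y$ is reported. Conversely, every reported target lies in $\mathcal C_5^+$ by Lemma 6(b). Since $|\mathcal K|\le n_0$, the total cost is $O(\Lambda^2/(\alpha p))$.

### C.4 Slack 3

The pilot may miss a heavy cube entirely. We show that it can still be reweighted to behave like a sample from that cube on a suitable finite family of tests.

**Tests.** Put $\eta_0=\eta/8$. Fix a multiset $V$ of size $(d/\eta)^{O(1)}$ whose empirical measure $P_V$ is within $\eta_0$ of $\bar P$ on $\mathcal D$. It is chosen independently of the pilot and is used only in the analysis.

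Let $\mathcal T$ consist of the boxes

$$
B(v,2),\qquad\{z:z_j\le v_j\},\qquad\{z:z_j\ge v_j\}\qquad(v\in V,\ j\in[d]).
$$

Then $|\mathcal T|\le M$ for a known number $M$ with $\log M=O(\log d+\Lambda)$.

Let $L$ be the least integer with $0.9^L\le p/8$, and let $r$ be the least odd integer with $(2/3)^r\le\eta_0$. Both are $O(\Lambda)$. Set

$$
n_0=\left\lceil\frac{32}{p}\bigl(L\log M+\log(2/\delta)\bigr)\right\rceil.
$$

A fixed set of $\bar P$-mass at least $p/4$ contains fewer than $pn_0/8$ pilot points with probability at most $e^{-pn_0/32}$. By a union bound, the following holds with probability at least $1-\delta/2$:

> $(\ast)$ Every intersection of $L$ tests, repetitions allowed, that has $\bar P$-mass at least $p/4$ contains at least $pn_0/8$ pilot points.

Assume $(\ast)$ and the conclusions of Lemma 6. The rest of the argument holds for all targets simultaneously.

For $y\in\mathcal C^-$, let $V_y=V\cap B(y,1)$, and let $\mathcal T_y$ be the set of tests that contain $V_y$. By (2), $P_V(V_y)\ge p/2-\eta_0>0$.

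**Lemma 7 (Reweighting).** For every $y\in\mathcal C^-$, there is a probability distribution $D_y$ on $S$ with $D_y(T)\ge0.9$ for all $T\in\mathcal T_y$.

*Proof.* Suppose not. By the minimax theorem, there is a distribution on $\mathcal T_y$ such that each pilot point belongs to a random test with probability less than $0.9$. The intersection of $L$ independent tests then contains fewer than $0.9^Ln_0\le pn_0/8$ pilot points in expectation. Some such intersection therefore contains fewer than $pn_0/8$.

That intersection is a box containing $V_y$. Its $\bar P$-mass is thus at least $p/2-2\eta_0\ge p/4$, contradicting $(\ast)$. ∎

**Every $y\in\mathcal C^-$ is reported.** Let $b$ be the coordinatewise median of $r$ independent draws from $D_y$. Then $B(b,2)$ is always a candidate. A box containing more than half of the draws contains their median, so

$$
\mathbb P(b\notin T)\le2^r(0.1)^{r/2}\le(2/3)^r\le\eta_0\qquad\text{for all }T\in\mathcal T_y.\tag{4}
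$$

Apply (4) to the half-spaces $\{z:z_j\le\max_{v\in V_y}v_j\}$ and $\{z:z_j\ge\min_{v\in V_y}v_j\}$. Since $V_y\subseteq B(y,1)$, we obtain

$$
\mathbb P(|b_j-y_j|>1)\le2\eta_0\qquad\text{for all }j\in[d].\tag{5}
$$

The set $V_y$ has diameter at most 2, so $B(v,2)\in\mathcal T_y$ for each $v\in V_y$. By (4),

$$
\mathbb P(v\notin B(b,2))=\mathbb P(b\notin B(v,2))\le\eta_0.
$$

Average over $v$ and use that $B(y,1)\setminus B(b,2)\in\mathcal D$. This gives

$$
\mathbb E\,\bar P\bigl(B(y,1)\setminus B(b,2)\bigr)\le\mathbb E\,P_V\bigl(B(y,1)\setminus B(b,2)\bigr)+\eta_0\le2\eta_0=\eta/4.
$$

By Markov's inequality, the event $G=\{\bar P(B(y,1)\setminus B(b,2))\le\eta\}$ has probability at least $3/4$. On $G$, the cube $B(b,2)$ is accepted by Lemma 6(a).

Let $\pi$ be the law of $b$ conditioned on $G$. By (5), $\pi\{|b_j-y_j|>1\}\le\frac43\cdot2\eta_0\le\eta$ for each $j$. Hence (1) holds.

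**Every reported $y$ lies in $\mathcal C_3^+$.** Let $\pi$ satisfy (1). For any $z\notin B(y,3)$, choose $j$ with $|z_j-y_j|>3$. If $z\in B(b,2)$, then $|b_j-y_j|>1$. Hence $\pi\{b:z\in B(b,2)\}\le\eta$. Integrating over $z$ gives

$$
\mathbb E_{b\sim\pi}\,\bar P\bigl(B(b,2)\setminus B(y,3)\bigr)\le\eta.
$$

Some accepted cube therefore satisfies the hypothesis of Lemma 6(b), and $y\in\mathcal C_3^+$.

**Cost.** We have $n_0=O(\Lambda(\log d+\Lambda)/p)$. With $w=1+\log d$,

$$
\log|\mathcal K|\le r\log n_0=O\bigl(\Lambda(\Lambda+\log w)\bigr).
$$

Since $\log(\alpha w)\le\alpha w$, we have $\log w\le\alpha w+\Lambda$. Substituting in (3),

$$
n_0+km=O\!\left(\frac{\Lambda^2\log d}{p}+\frac{\Lambda^3}{\alpha p}\right).
$$

This proves Theorem 2(i). ∎

## D Controllability: Theorem 2(ii)

Fix an estimator that uses at most $n$ rollouts and is weakly $c$-accurate with probability at least $3/4$ on every system. We prove three bounds:

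$$
n\ge\frac1{512\,\alpha p}\ \ (\text{all }c),\qquad n\ge\frac d{512\,\alpha p}\ \ (c<3),\qquad n\ge\frac{\log_2d}{192\,p}\ \ (c<5).
$$

Together they imply Theorem 2(ii).

### D.1 Hidden exceptional states

**Construction.** Let $J=\lfloor1/(4\alpha)\rfloor$, so that $1/(8\alpha)\le J\le1/(4\alpha)$. Let $p_0$ be uniform on $g$ groups of $J$ states each. The hidden parameter specifies, for each group $j$, one exceptional state $\sigma_j\in[J]$ and a sign $\xi_j$.

Every state returns a default point $z_*$ with probability $1-p$, as decided by the seed. Otherwise an ordinary state returns $0$, and the exceptional state of group $j$ returns $v_j^{\xi_j}$. We use two choices of these points.

| Range | $g$ | $v_j^+$ | $v_j^-$ | $z_*$ |
|---|---|---|---|---|
| all $c$ | $1$ | $e_1$ | $(c+1)e_1$ | $(c+2)e_1$ |
| $c<3$ | $d$ | $2e_j$ | $-2e_j$ | $4e_1$ |

Call a state *open* once it has returned a non-default point. Call a group *found* if its exceptional state is open at the end of the run.

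**Pairing.** Flip the signs of all groups that are not found. This is an involution that preserves the run. Let $F$ be the event that fewer than $g/2$ groups are found.

In the first construction, the target $0$ lies in $\mathcal C(1,p,\alpha)$ when the sign is $+$. When the sign is $-$, a fraction $1/J>2\alpha$ of the states have no output within $c$ of $0$. On $F$, the involution exchanges these two cases.

In the second construction, take $y=\xi$. In the original system, every state puts mass $p$ on $B(y,1)$. In the flipped system, the exceptional state of each unfound group has both outputs at distance at least $3>c$ from $y$. On $F$, these states form a fraction greater than $1/(2J)\ge2\alpha$.

In both constructions, on $F$, no set is weakly $c$-accurate for both paired systems.

**Few groups are found.** Fix $\omega$ and all hidden parameters except $\sigma_j$. Consider a reference run in which every state of group $j$ is ordinary, and list the states of that group in the order in which they open. The list does not depend on $\sigma_j$, and the true run agrees with the reference run until $\sigma_j$ opens.

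The probability that $\sigma_j$ is among the first $\lfloor J/8\rfloor$ entries is at most $1/8$. If the group is found and $\sigma_j$ is not among them, then more than $J/8$ of its states are open in the true run. The expected total number of open states is at most $pn$. Therefore

$$
\mathbb E[\text{number of groups found}]\le\frac g8+\frac{8pn}J.
$$

By Lemma 5 and Markov's inequality,

$$
\frac12\le\mathbb P(F^c)\le\frac14+\frac{16pn}{gJ}.
$$

Hence $n\ge gJ/(64p)\ge g/(512\alpha p)$, which gives the first two bounds.

### D.2 Symmetric matrices and slack below 5

Let $c<5$ and $d\ge2$. Let $s\ge1$ be the largest integer with $s2^s\le d$. Then $d<(s+1)2^{s+1}\le2^{3s}$, so $s\ge\frac13\log_2d$.

**Geometry.** Let $W=[s]\times\mathbb F_2^s$. We regard $(i,a)\in W$ as a proposed $i$-th row of a symmetric matrix. Define

$$
\Delta\bigl((i,a),(j,b)\bigr)=\begin{cases}0,&(i,a)=(j,b),\\ 2,&(i,a)\ne(j,b)\text{ and }a_j=b_i,\\ 4,&a_j\ne b_i.\end{cases}
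$$

This is a metric, because it is symmetric and all distances between distinct points are 2 or 4.

Index the first $|W|$ coordinates of $\mathbb R^d$ by $W$. Let $\psi(w)$ have coordinates $\psi(w)_{w'}=\Delta(w,w')$, with all remaining coordinates zero.

For a symmetric matrix $A\in\mathbb F_2^{s\times s}$ with rows $A_i$, write $w_i(A)=(i,A_i)$. Symmetry gives

$$
\Delta(w_i(A),w_j(A))\le2\qquad\text{for all }i,j.\tag{6}
$$

For $I\subseteq[s]$, let $A^I$ be obtained by flipping every entry of $A$ in $I\times I$. This matrix is symmetric, and its rows outside $I$ equal those of $A$. For $i,j\in I$, including $i=j$, we have $A_{ij}\ne A^I_{ji}$. Thus

$$
\Delta(w_i(A),w_j(A^I))=4\qquad\text{for all }i,j\in I.\tag{7}
$$

**Lemma 8 (A target at distances 1 and 5).** Let $z_*=-4e_1$. For every symmetric $A$ and nonempty $I$, there is $y\in\mathbb R^d$ with $\|y-z_*\|_\infty\ge5$ and

$$
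\|y-\psi(w_i(A))\|_\infty\le1,\qquad\|y-\psi(w_i(A^I))\|_\infty\ge5\qquad\text{for all }i\in I.
$$

*Proof.* For $w\in W$, set $y_w=1+\min_{i\in I}\Delta(w_i(A),w)$. Set the remaining coordinates to zero. The first coordinate of $y$ is at least 1, which gives the claim about $z_*$.

Fix $w$. By (6) and the triangle inequality, the numbers $\Delta(w_i(A),w)$ for $i\in I$ exceed their minimum by at most 2. Each is therefore within 1 of $y_w$. This proves the upper bound.

Now take $w=w_i(A^I)$ with $i\in I$. By (7), $y_w=5$, whereas $\psi(w)_w=0$. This proves the lower bound. ∎

**Construction.** Let $\ell=\lceil\log_2(1/\alpha)\rceil$, so that $\alpha/2<2^{-\ell}\le\alpha$. Let $p_0$ be uniform on $[s]^\ell$. The hidden parameter is a uniformly random symmetric matrix $A$. For $x=(x_1,\dots,x_\ell)$, set

$$
P^A_x=(1-2p)[\![z_*]\!]+\frac{2p}{\ell}\sum_{j=1}^{\ell}[\![\psi(w_{x_j}(A))]\!].
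$$

The seed selects the summand. Each non-default rollout reveals one row of $A$.

**Pairing.** Let $I$ be the set of indices of rows not revealed during the run, and pair $A$ with $A^I$. The two matrices agree on every revealed row, so by induction on the rollouts they produce the same run. In particular they produce the same $I$, and the map is an involution.

Let $F$ be the event $|I|\ge15s/16$. On $F$, take $y$ from Lemma 8.

Under $A$, a state puts mass at least $p$ on $B(y,1)$ whenever at least half of its entries lie in $I$. The fraction of states for which this fails is at most

$$
2^\ell(1/16)^{\ell/2}=2^{-\ell}\le\alpha.
$$

So $y$ must be reported for $A$.

Under $A^I$, a state with all entries in $I$ has every output at distance at least $5>c$ from $y$. Since $\alpha\le1/8$, the fraction of such states is at least

$$
(15/16)^\ell\ge2^{-\ell/8}>(\alpha/2)^{1/8}>2\alpha.
$$

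So $y$ must be omitted for $A^I$.

The expected number of revealed rows is at most $2pn$, so $\mathbb P(F^c)\le32pn/s$. Lemma 5 gives

$$
n\ge\frac{s}{64p}\ge\frac{\log_2d}{192p}.
$$

This completes the proof of Theorem 2. ∎

### D.3 Proof of Corollary 3

The task is $c$-accuracy for a system with one state. The upper bounds follow from Theorem 2(i) with $\alpha=1/8$. The lower bounds $\Omega(d/p)$ for $c<3$ and $\Omega(1/p)$ for all $c$ follow from App. B.

For $c<5$ and $d\ge2$, use the pooled law of the construction in App. D.2:

$$
P^A=(1-2p)[\![z_*]\!]+\frac{2p}s\sum_{i=1}^s[\![\psi(w_i(A))]\!].
$$

Take the same pairing, event $F$ and target $y$. On $F$,

$$
P^A(B(y,1))\ge\frac{15p}{8}\ge p,\qquad P^{A^I}(B(y,c))\le\frac p8<\frac p2.
$$

No set is $c$-accurate for both laws, so Lemma 5 again gives $n\ge s/(64p)$. Together with the bound $\Omega(1/p)$, this is $\Omega(\log(2d)/p)$. ∎
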